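# Mediation Analysis under Correlated Errors with One Trial per Participant: A Threshold at δ² = 1/2

Claude

*Autonomous unpublished manuscript*

**Summary.** In the multilevel mediation model of Zhao and Luo, unmeasured mediator–outcome confounding is described by a common error correlation $\delta$, while each participant has their own path coefficients and error variances. Their theory recovers $\delta$ from many trials per participant. We ask what can be learned from a single trial. We show that $\delta$ and the population direct and indirect effects remain identifiable if the unobserved ratio of the error variances differs between participants. With normal random coefficients, the problem has a sharp threshold: nontrivial bounded unbiased estimating functions of a control trial exist if and only if $\delta^2<1/2$. For $N$ participants, a skewed ratio of error standard deviations and $|\delta|\le\bar\delta$, the minimax mean squared error has order
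$$N^{-1},\qquad N^{-1}(\log\log N)^{5/2},\qquad N^{-1}(\log N)^{(10/\pi)\arcsin\bar\delta-5/2}$$
when $\bar\delta^2$ is below, at or above $1/2$, respectively. One estimator attains all three rates.

*Keywords*: Confounding; Incidental parameters; Minimax rate; Multilevel model; Structural equation model

## 1. Introduction

Randomizing a treatment does not randomize its mediator. In the linear mediation model of Baron and Kenny (1986), a hidden common cause of the mediator and the outcome makes the two errors correlated. The split of the total effect into direct and indirect parts then depends on the correlation $\delta$. A homogeneous Gaussian sample carries no information on $\delta$, so it is usually varied in a sensitivity analysis (Imai et al., 2010).

Zhao and Luo (2014) proposed to estimate $\delta$ from multilevel data; see also Zhao and Luo (2023). Their participants share $\delta$, but have normally distributed path coefficients and individual error variances. The theory in the 2014 paper fits each participant separately and lets the number of trials per participant diverge. We study the opposite extreme. With one trial, none of a participant's five parameters can be estimated, and the data look like those of an ordinary two-arm experiment. Does the multilevel structure still reveal $\delta$, and at what rate?

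The closest identification result is that of Klein and Vella (2010). They combine a constant error correlation with a varying variance ratio, as we do, but their slope is fixed and their variances are functions of observed covariates. Rigobon (2003) and Lewbel (2012) also use observed variance shifters, and Fulcher et al. (2019) use the treatment in that role for mediation. Approaches without such shifters use the time dependence of volatility (Lewis, 2021), independent non-Gaussian components (Lewbel et al., 2024), or restrictions on higher cumulants (Jiang, 2025). Here the variances are latent and may be arbitrarily dependent on each other, the slope is random, and each unit is seen once.

Our setting is also an incidental parameter problem (Neyman and Scott, 1948; Kiefer and Wolfowitz, 1956). Bonhomme (2012) gives a general approach to moment conditions that are free of incidental parameters. Chamberlain (2010) shows that root-$N$ estimability can depend on the error distribution. Polyanskiy and Wu (2019) use complex analysis to locate changes of rate in other mixture problems, where the change is governed by a known sampling parameter. In our problem it is governed by the parameter being estimated.

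We make three contributions, which to our knowledge are new. First, we prove that one trial per participant identifies $\delta$, even without normal coefficients. Second, we show that the variances can be eliminated exactly by a bounded estimating function precisely when $\delta^2<1/2$. Third, we determine the minimax rates for $\delta$ and the mediation effects up to constant factors.

Section 2 gives the model. Section 3 presents the methods and their properties, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2. Model

For participant $i=1,\ldots,N$ we observe one binary treatment $Z_i$, one mediator $M_i$ and one outcome $R_i$, with
$$M_i=Z_iA_i+\sigma_{1i}e_{1i},\qquad R_i=Z_iC_i+M_iB_i+\sigma_{2i}e_{2i}.\tag{1}$$
The pair $(e_{1i},e_{2i})$ is standard bivariate normal with correlation $\delta\in(-1,1)$. The coefficients $A_i,B_i,C_i$ have means $A,B,C$.

### *2.1. Assumptions and causal interpretation*

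- (A1) Participants are independent and identically distributed, and $0<\mathbb P(Z_i=1)<1$. The variables $Z_i$, $A_i$, $B_i$, $C_i$, $(\sigma_{1i},\sigma_{2i})$ and $(e_{1i},e_{2i})$ are mutually independent. The law of $(\sigma_{1i},\sigma_{2i})$ on $(0,\infty)^2$ is unknown.
- (A2) $A_i,B_i,C_i$ are normal with variances $\lambda_\alpha^2,\lambda_\beta^2,\lambda_\gamma^2\ge0$. We write $v=\lambda_\beta^2$.

This is the two-level model of Zhao and Luo (2014) with diagonal coefficient covariance, one trial, and variances drawn from an unspecified population. We read (1) as structural equations. The average natural direct effect is then $C$, and the average natural indirect effect is $AB$. When the means exist, randomization gives
$$\mathbb E(M\mid Z=1)=A,\qquad \mathbb E(R\mid Z=1)=C+AB.\tag{2}$$
Both effects are therefore determined once $B$ is.

### *2.2. The outcome-to-mediator ratio*

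Let $\psi=\arcsin\delta$ and $\kappa_i=\sigma_{2i}/\sigma_{1i}$. Write $G$ for the law of $\kappa_i$, $k_j$ for its cumulants, and $L(\zeta)=\int e^{-\zeta\kappa}dG(\kappa)$ for its Laplace transform. For a control participant, that is, one with $Z_i=0$,
$$W_i=R_i/M_i=B_i+\kappa_i\,e_{2i}/e_{1i}.$$
The ratio $e_{2i}/e_{1i}$ is Cauchy with location $\sin\psi$ and scale $\cos\psi$. As in McCullagh (1996), we combine location and scale into one complex number. For $t\ge0$, the characteristic function of $W_i$ is $\mathbb E(e^{\mathrm itB_i})L(te^{-\mathrm i\psi})$. Under (A2), with $\theta=(\psi,B,v)$, it equals
$$\varphi_{\theta,G}(t)=e^{\mathrm itB-vt^2/2}\,L(te^{-\mathrm i\psi}).\tag{3}$$
Thus the data show $L$ along a ray in the complex plane. Since $L$ is real on the positive axis, estimating $\delta$ amounts to finding the angle between the observed ray and that axis.

## 3. Method

### *3.1. Identifiability*

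THEOREM 1. *Assume (A1).*

*(a) Among models with normal $B_i$ and $0<\operatorname{Var}(\kappa_i)<\infty$, the law of $W_i$ determines $(\delta,B,v,G)$.*

*(b) Among models in which $B_i$ has finite moments of all orders and $\kappa_i$ is bounded and nonconstant, the law of $W_i$ determines $(\delta,B)$.*

*(c) If $\kappa_i$ and $A_i$ are constant, every $\delta\in(-1,1)$ is compatible with the law of $(Z_i,M_i,R_i)$.*

Part (c) contains the familiar nonidentifiability of the single-level model. Parts (a) and (b) show that variation in $\kappa_i$ removes it, although no $\kappa_i$ can be estimated. By comparison, Theorem 3(b) of Zhao and Luo (2014) assumes that the $\kappa_i$ are asymptotically equal.

### *3.2. Eliminating the error variances*

A control pair $(M,R)$ has the same law as $(-M,-R)$, so odd functions of it have mean zero at every parameter value. We therefore consider even functions, with $g(-x,-y)=g(x,y)$.

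THEOREM 2. *Assume (A1)–(A2). Fix $\theta$ with $v>0$, and a nonempty open set $O\subset(0,\infty)^2$. There is a bounded even function $g$, not almost everywhere zero, such that*
$$\mathbb E_\theta\{g(M,R)\mid Z=0,\sigma_1,\sigma_2\}=0\quad\text{for all }(\sigma_1,\sigma_2)\in O,\tag{4}$$
*if and only if $\delta^2<1/2$. In that case, for $a>v/\{2(1-2\delta^2)\}$ and $j=0,1,\ldots$, the functions*
$$g_j(W;\theta)=\operatorname{Im}\int_0^\infty e^{\mathrm it(W-B)+vt^2/2}\,\zeta^je^{-a\zeta^2}e^{-\mathrm i\psi}\,dt,\qquad\zeta=te^{-\mathrm i\psi},\tag{5}$$
*satisfy (4) for all $(\sigma_1,\sigma_2)$.*

Formula (5) shows where the threshold comes from. Removing the random slope costs a factor $e^{vt^2/2}$. The weight $e^{-a\zeta^2}$ offsets it only when $\cos2\psi=1-2\delta^2$ is positive. The theorem says that no other bounded function succeeds beyond this point. This holds even if the function uses the magnitudes of $M$ and $R$, and even if the variances are known to lie in a tiny box.

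The threshold does not depend on the size of $v>0$. At $v=0$ it disappears, because $e^{-a\zeta}$ can replace $e^{-a\zeta^2}$ in (5) for every $\delta$.

### *3.3. Estimation and minimax rates*

Fix $\bar\delta\in(0,1)$, $K<\infty$ and the treatment probability. Put $\bar\psi=\arcsin\bar\delta$ and
$$\mathcal G_m=\Big\{G\text{ on }[0,\infty):\ \int\kappa^{m+1}dG\le K,\ |k_m|\ge1/K\Big\}.$$
For $m\ge3$, let $\mathcal P_m$ consist of the models satisfying (A1)–(A2) such that:

- $|\delta|\le\bar\delta$ and $G\in\mathcal G_m$;
- the coefficients have means in $[-K,K]$ and variances in $[0,K]$;
- $\mathbb E(\sigma_1^2+\sigma_2^2)\le K$.

The main case is $m=3$, a skewed $\kappa_i$. Every nonconstant $\kappa_i$ with finite moments of all orders has $k_m\ne0$ for some $m\ge3$, since otherwise it would be normal and could not be positive.

We also define an oracle class $\mathcal P_1$. In it $G\in\mathcal G_1$, and the laws of $A_i,B_i,C_i$ are fixed and known, with $\lambda_\beta,\lambda_\gamma>0$. The other conditions are unchanged.

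For $N\ge3$, put
$$T=\sqrt{\log N},\qquad p=\min\Big\{3,\frac{\pi}{2|\psi|}\Big\},\qquad h_N(\psi)=\Big(1+\int_1^Ts^{1-p}ds\Big)^{1/p}.\tag{6}$$
Then $1\le h_N\le T$, and $h_N$ is nondecreasing in $|\psi|$. For fixed $\psi$,
$$h_N(\psi)\asymp\begin{cases}1,&\delta^2<1/2,\\(\log\log N)^{1/2},&\delta^2=1/2,\\(\log N)^{2|\psi|/\pi-1/2},&\delta^2>1/2.\end{cases}$$

Let $\hat\varphi$ be the empirical characteristic function of the $N_0$ control ratios, and define
$$d_h(\varphi,\varphi_1)=\int_0^\infty\frac{|\varphi(t)-\varphi_1(t)|}{(t+1/h)^{m+1}}\,dt.$$
We use a minimum distance estimator in which the distance depends on the candidate correlation:
$$(\hat\theta,\hat G)\in\arg\min_{\theta',\,G'\in\mathcal G_m}d_{h_N(\psi')}(\hat\varphi,\varphi_{\theta',G'}).\tag{7}$$
Here $\theta'$ ranges over the values allowed in $\mathcal P_m$. The criterion is continuous on a compact set, with the weak topology on $\mathcal G_m$, so a measurable minimizer exists.

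Set $\hat\delta=\sin\hat\psi$. Let $\hat A$ be the treated mean of $M$, and let $\hat C$ be the treated mean of $R$ minus $\hat A\hat B$. If an arm is empty, set all estimates to zero.

THEOREM 3. *Let $m=1$ or $m\ge3$. There is a constant $c$ such that, for every $N\ge3$ and every model in $\mathcal P_m$,*
$$\mathbb E\big\{(\hat\delta-\delta)^2+(\hat B-B)^2+(\hat A\hat B-AB)^2+(\hat C-C)^2\big\}\le c\,\frac{h_N(\psi)^{2m-1}}N.$$

The bound involves the true $\psi$, so the estimator adapts to the strength of confounding. The next theorem shows that the logarithmic factors cannot be improved.

THEOREM 4. *Let $m\ge3$ and let $K$ be sufficiently large, depending on $m$. For each target $\vartheta\in\{\delta,B,AB,C\}$, as $N\to\infty$,*
$$\inf_{\hat\vartheta}\sup_{\mathcal P_m}\mathbb E(\hat\vartheta-\vartheta)^2\asymp\frac{h_N(\bar\psi)^{2m-1}}N.$$
*The infimum is over all estimators based on the full data from both arms. The same statement holds for $m=1$ and $\vartheta=\delta$.*

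Taking $m=3$ gives the rates in the Summary. The oracle case shows that the threshold for $\delta$ persists even when the entire second-level model is known.

### *3.4. Inference*

Below the threshold, one Gauss–Newton step gives an asymptotically normal estimator. Let $\mathbf g=(g_0,\ldots,g_{j_0})^\top$, let $\bar{\mathbf g}$ be its mean over controls, and let $^+$ denote the Moore–Penrose inverse.

THEOREM 5. *Fix a model in $\mathcal P_m$, $m\ge3$, with $0<\delta^2<1/2$, and fix $a>v/\{2(1-2\delta^2)\}$. For all sufficiently large $j_0$, the matrix $\boldsymbol\Gamma=\mathbb E\,\partial_\theta\mathbf g(W;\theta)$ has rank three. For such $j_0$, the estimator $\tilde\theta=\hat\theta-\{\partial_\theta\bar{\mathbf g}(\hat\theta)\}^+\bar{\mathbf g}(\hat\theta)$ satisfies*
$$\sqrt{N_0}(\tilde\theta-\theta)\xrightarrow{\mathcal D}\mathcal N\big(\mathbf 0,\ \boldsymbol\Gamma^+\operatorname{Var}\{\mathbf g(W;\theta)\}\boldsymbol\Gamma^{+\top}\big).$$

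## 4. Discussion

A common confounding correlation can be learned without replication within participants. The parametric rate is available exactly when the mediator error explains less than half of the variance of the outcome error. This boundary lies in a practically relevant range. The fMRI estimates of $\delta$ in Zhao and Luo (2014) reach $-0.652$, with a bootstrap interval extending to $-0.794$, while the threshold is at $|\delta|\approx0.707$.

The results rely on a common $\delta$ and on independence between the slope and the variances. Model (1) has no intercepts. With participant-specific intercepts, the difference of two trials under the same treatment can serve as the control trial.

Two features of the lower bound deserve mention. First, it uses laws of $\sigma_{1i}$ spread over many orders of magnitude, which the model allows. Theorem 2 does not need this freedom, but we have not determined the minimax rate when $\sigma_{1i}$ is confined to a compact subset of $(0,\infty)$.

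Second, the least favorable models for $m\ge3$ have constant $A_i$. If $\lambda_\alpha>0$, the treatment shifts the mediator variance, and a contrast of the type used by Fulcher et al. (2019) also identifies $B$. The oracle bound shows that this does not remove the threshold for $\delta$.

We have not studied the computation of (7) or its finite-sample performance.

## A. Theory and proof

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ that does not depend on $N$. In Section A.3 the constants are uniform over $\mathcal P_m$.

We use the Phragmén–Lindelöf principle in the following form. Suppose that $f$ is analytic in a sector of opening less than $\pi/\rho$, continuous on its closure, and $O(e^{c|z|^\rho})$. Then a bound for $|f|$ on the two edges holds throughout the sector.

### A.1 Proof of Theorem 1

(a) Suppose that two models give the same law of $W$, with slope variances $v<v_1$. Since Laplace transforms of probability laws are bounded by one in the right half-plane, (3) gives
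$$|L(te^{\pm\mathrm i\psi})|\le e^{-(v_1-v)t^2/2}.$$
For every $c>0$, Phragmén–Lindelöf then shows that $e^{c\zeta}L(\zeta)$ is bounded on $|\arg\zeta|\le|\psi|$; for $\psi=0$ this is immediate. This contradicts Jensen's inequality $L(x)\ge e^{-k_1x}$. Hence $v$ is identified.

As $t\downarrow0$,
$$\log\varphi_{\theta,G}(t)=(\mathrm iB-k_1e^{-\mathrm i\psi})t+(k_2e^{-2\mathrm i\psi}-v)t^2/2+o(t^2).\tag{8}$$
Since $k_2>0$ and $|2\psi|<\pi$, the second coefficient determines $\psi$. The first then determines $k_1$ and $B$. Finally $L$ is known on a ray, which determines $G$. This argument allows $G$ to have an atom at zero.

(b) Put $\omega=\pi/2-\psi\in(0,\pi)$ and $\mathcal M(z)=L(-z)$, an entire function. The $j$th right derivative at zero of the log characteristic function of $W$, divided by $\mathrm i^j$, is the $j$th cumulant of $B_i$ plus $e^{\mathrm ij\omega}k_j$. Its imaginary part is $k_j\sin j\omega$. These numbers determine $\mathcal M(ze^{\mathrm i\omega})/\mathcal M(ze^{-\mathrm i\omega})$ near zero. Two observationally equivalent models therefore satisfy
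$$\mathcal M(ze^{\mathrm i\omega})\,\mathcal M_1(ze^{-\mathrm i\omega_1})=\mathcal M(ze^{-\mathrm i\omega})\,\mathcal M_1(ze^{\mathrm i\omega_1}),\qquad z\in\mathbb C.\tag{9}$$

We apply the Cartwright–Levinson theorem (Levin, 1996, Lecture 17). Let $d>0$ be the length of the convex hull of the support of $G$. The number of zeros of $\mathcal M$ in $|z|\le r$ within any fixed small angle of the imaginary axis is $dr/\pi+o(r)$. The number of other zeros is $o(r)$.

Compare the lines that carry a positive density of zeros on the two sides of (9). Modulo $\pi$, we obtain $\{-\omega,\omega_1\}=\{\omega,-\omega_1\}$. If $\omega\ne\omega_1$, this forces both to equal $\pi/2$, a contradiction. So $\omega$ is identified, and the first derivative gives $k_1$ and $B$.

(c) Write $E_{ji}=\sigma_{ji}e_{ji}$. Replacing $(B_i,C_i,E_{2i})$ by $(B_i+c,C_i-cA,E_{2i}-cE_{1i})$ leaves the data unchanged and preserves (A1). The new correlation is $(\kappa\delta-c)/(\kappa^2-2c\kappa\delta+c^2)^{1/2}$. It takes every value in $(-1,1)$ as $c$ varies. □

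### A.2 Proof of Theorem 2

Suppose first that $\delta^2<1/2$. The integrand in (5) has modulus $t^je^{-(a\cos2\psi-v/2)t^2}$. Hence $g_j$ is bounded, and it is nonzero by Fourier uniqueness. By Fubini's theorem and (3), its conditional mean is the imaginary part of $\int e^{-\kappa\zeta}\zeta^je^{-a\zeta^2}d\zeta$ along the ray $\arg\zeta=-\psi$. Since $|\psi|<\pi/4$, the ray can be rotated to the positive axis, where the integral is real.

Now let $\delta^2\ge1/2$ and let $g$ satisfy (4). Changing the sign of $R$ if necessary, assume $\psi\ge\pi/4$.

*Step 1: a convolution equation.* The mean in (4) is real analytic in $(\sigma_1,\sigma_2)$, so it vanishes on all of $(0,\infty)^2$. Write $g(x,y)=\gamma(\log|x|,y/x)$. Convolving $\gamma$ in its first argument with a Fejér kernel preserves (4), and these convolutions converge weakly to $\gamma$. We may therefore assume that $\gamma(u,w)$ is uniformly Lipschitz in $u$, with frequencies in $u$ confined to some interval $[-\xi_0,\xi_0]$.

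Put $\bar\gamma(u,w)=\mathbb E\gamma(u,B_i+w)$. This Gaussian convolution extends to an entire function of $w$, with
$$|\bar\gamma(u,w)|\le\|\gamma\|_\infty\,e^{(\operatorname{Im}w)^2/(2v)}.\tag{10}$$
Condition (4) says that $\mathbb E\bar\gamma(u+\log|e_1|,e^\tau e_2/e_1)=0$ for all $(u,\tau)\in\mathbb R^2$. Let $\gamma_\pm(u,\tau)=\bar\gamma(u,\pm e^\tau)$. Taking Fourier transforms in the sense of distributions gives
$$\mu_+\hat\gamma_++\mu_-\hat\gamma_-=0,\qquad\mu_\pm(\xi,\eta)=\mathbb E\big[|e_1|^{\mathrm i\xi}|e_2/e_1|^{\mathrm i\eta};\ \pm e_1e_2>0\big].\tag{11}$$

*Step 2: the ratio $\mu_-/\mu_+$.* Substitute $e_2=\pm e^\tau e_1$ and integrate out $e_1$. With $\omega_\pm=\pi/2\mp\psi$, this gives
$$\mu_\pm=c(\xi)\,I_{\omega_\pm}(1+\mathrm i\xi/2,\ \eta-\xi/2),\qquad I_\omega(s,\eta)=\int_{\mathbb R}\frac{e^{\mathrm i\eta\tau}\,d\tau}{(\cosh\tau-\cos\omega)^s}.$$
The common factor $c(\xi)$ is a nonvanishing multiple of $\Gamma(1+\mathrm i\xi/2)$.

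The function $I_\omega$ is even in $\eta$. Move the contour to $\operatorname{Im}\tau=\pi$, leaving a loop around the cut from $\mathrm i\omega$ to $\mathrm i\pi$. The horizontal parts contribute $O(e^{-\pi\operatorname{Re}\eta})$. Near the branch point, $\cosh\tau-\cos\omega\sim(\omega+\mathrm i\tau)\sin\omega$. Watson's lemma for loop integrals (Olver, 1974, Chapter 4) yields
$$I_\omega(s,\eta)=\frac{2\pi\,\eta^{s-1}e^{-\omega\eta}}{\Gamma(s)\sin^s\omega}\{1+O(1/|\eta|)\},\qquad\operatorname{Re}\eta\to+\infty.$$
This is uniform for $s$ in compact subsets of $\operatorname{Re}s>1/2$ and $|\operatorname{Im}\eta|\le1/4$.

Consequently, for bounded $\xi$ and large $|\eta|$, we have $\mu_+\ne0$ and $\mu_-/\mu_+=O(e^{-2\psi|\eta|})$. By Cauchy's estimates, the same bound holds for the derivatives of this ratio.

*Step 3: continuation to a sector.* Choose smooth compactly supported cutoffs $\chi_0(\xi)$ and $\chi(\eta)$. Let $\chi_0=1$ near $[-\xi_0,\xi_0]$, and let $\chi=1$ on a sufficiently large interval. By (11),
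$$\hat\gamma_+=\chi_0\chi\,\hat\gamma_+-\chi_0(1-\chi)(\mu_-/\mu_+)\,\hat\gamma_-.$$
Thus $\gamma_+=Q_+*\gamma_++Q_-*\gamma_-$, where the kernels $Q_\pm$ extend analytically to $|\operatorname{Im}\tau|<2\psi$. The $L^1(\mathbb R^2)$ norm of a function is bounded by a constant times the second-order $L^2$ Sobolev norm of its Fourier transform. Step 2 therefore gives
$$\|Q_\pm(\cdot,\cdot+\mathrm iy)\|_{L^1}\lesssim(2\psi-|y|)^{-1/2}.$$
By the identity theorem, $|\bar\gamma(u,w)|\lesssim(2\psi-|\arg w|)^{-1/2}$ for $|\arg w|<2\psi$. Since $2\psi\ge\pi/2$, it follows that
$$|\bar\gamma(u,w)|\lesssim|w|^{1/2}\qquad\text{for }\operatorname{Re}w\ge1.\tag{12}$$

*Step 4: the remaining half-plane.* Fix $u$, and put $f(z)=\bar\gamma(u,1+z)/(z+\mathrm i)$ on the quadrant $z=x+\mathrm iy$, $x\le0\le y$. By (10) and (12), $f$ is bounded on both edges.

For $\epsilon>0$ we have $|e^{-\mathrm i\epsilon z^2}|=e^{-2\epsilon|x|y}$. By (10), $f(z)e^{-\mathrm i\epsilon z^2}$ is therefore bounded on the ray $y=4v\epsilon|x|$, by a constant independent of $\epsilon$. This ray splits the quadrant into two sectors of opening less than $\pi/2$. Apply Phragmén–Lindelöf in each, and let $\epsilon\downarrow0$. This shows that $f$ is bounded. The lower quadrant is treated symmetrically.

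Hence $\bar\gamma(u,w)=O(1+|w|)$ on $\mathbb C$, so it is a polynomial in $w$. It is bounded on the real line, so it is constant in $w$.

Convolution with a probability density whose characteristic function has no real zeros is injective on $L^\infty$, by Wiener's theorem. Applied to $B_i$, this shows that $\gamma$ does not depend on $w$. Applied to $\log|e_1|$, whose characteristic function is $2^{\mathrm i\xi/2}\Gamma\{(1+\mathrm i\xi)/2\}/\sqrt\pi$, it gives $\gamma=0$. □

### A.3 Proof of Theorem 3

The upper and lower bounds use the same auxiliary function. In the upper bound it plays the role of the damping function in Carleman's continuation formula (Aizenberg, 1993). For $1<p\le3$ and $T\ge1$, let $h=(1+\int_1^Ts^{1-p}ds)^{1/p}$ and
$$\Phi(\zeta)=\int_0^T\Big(\frac{\zeta}{\zeta+s}\Big)^ps\,ds,\qquad|\arg\zeta|<\pi.$$

**Lemma A.1.** *Write $t=|\zeta|$.*

*(i) $1+\Phi(t)\ge\{1+h\min(t,1)\}/8$ and $\Phi(t)\le\min\{1/2+(ht)^p,\ Tt,\ T^2/2\}$.*

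*(ii) If $|\arg\zeta|\le2\pi/3$, then $|\Phi(\zeta)|\le8\Phi(t)$ and $|\zeta\Phi'(\zeta)|\le48\Phi(t)$.*

*(iii) If $|\arg\zeta|\le\pi/(2p)$ and $t\le T$, then $\operatorname{Re}\Phi(\zeta)\ge t^2/24$.*

*(iv) If $\arg\zeta=-\pi/(2p)$, then $\operatorname{Im}\Phi(\zeta)\le0$, $|\Phi(\zeta)|\ge\Phi(t)/\sqrt2$, and $0\le\operatorname{Re}\Phi(\zeta)\le c_pt^2$, where $c_p=1/2+p/(p-1)$.*

*Proof.* (i) The upper bounds follow from $t/(t+s)\le\min(1,t/s)$. For $t\le1$, the range $s\ge1$ contributes at least $2^{-p}t^p(h^p-1)\ge\{(ht)^p-1\}/8$. For $t>1$, use that $\Phi$ is increasing.

(ii) In this sector $|\zeta+s|\ge(t+s)/2$. Applying $\zeta\,\partial_\zeta$ multiplies the integrand by $ps/(\zeta+s)$, whose modulus is at most 6.

(iii) The integrand has nonnegative real part. For $s\le t$, the power $\{\zeta/(\zeta+s)\}^p$ has modulus at least $1/8$ and argument at most $\pi/4$ in absolute value.

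(iv) The integrand lies in the fourth quadrant, and $|\zeta+s|\le t+s$. This gives every claim except the upper bound on the real part. The power has argument $-\pi/2+p|\arg(\zeta+s)|$, and $|\arg(\zeta+s)|\le t/s$. Its real part is thus at most $\min\{1,p(t/s)^{p+1}\}$. Integrate separately over $s\le t$ and $s>t$. □

**Lemma A.2.** *For any two candidates $(\theta,G)$ and $(\theta_1,G_1)$ in (7), with characteristic functions $\varphi$ and $\varphi_1$,*
$$|\psi_1-\psi|+|B_1-B|+|(v_1-v)\sin2\psi|\lesssim d_{h_N(\psi)}(\varphi,\varphi_1)+N^{-1/2}.$$

*Proof.* Take $p$, $T$ and $h=h_N(\psi)$ from (6). Put
$$\alpha=\psi_1-\psi,\qquad\beta_1=(B_1-B)\cos\psi,\qquad\beta_2=-\tfrac12(v_1-v)\sin2\psi.$$
It suffices to bound $\Delta=|\alpha|+|\beta_1|+|\beta_2|$, and we may assume $\Delta>0$.

The pairs of candidates with $|\alpha|\ge\pi/(4m)$ form a compact set. On it $d_1(\varphi,\varphi_1)$ is continuous and positive. Positivity follows from Theorem 1(a) when $m\ge3$, and from the linear term of (8) when $m=1$. Since $d_h\ge d_1$, the lemma holds for these pairs. Assume from now on that $|\alpha|<\pi/(4m)$.

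*Step 1: a Taylor polynomial.* Let $f(\zeta)=e^{\mathrm i\beta_1\zeta+\mathrm i\beta_2\zeta^2}L_1(\zeta e^{-\mathrm i\alpha})$. For $x\ge0$,
$$\operatorname{Im}f(x)=\int e^{-x\kappa\cos\alpha}\sin(\beta_1x+\beta_2x^2+x\kappa\sin\alpha)\,dG_1(\kappa).$$
Since $x\kappa e^{-x\kappa\cos\alpha}$ is bounded, the $j$th derivative of the integrand is $O\{\Delta(1+\kappa)^j\}$ on $[0,1]$, for $j\le m+1$. Also $|\operatorname{Im}f(x)|\lesssim\Delta x^2$ for $x\ge1$. The Taylor polynomial $P(x)=\sum_{j=1}^ma_jx^j$ of $\operatorname{Im}f$ therefore satisfies
$$|\operatorname{Im}f(x)-P(x)|\lesssim\Delta x^{m+1},\qquad x\ge0.\tag{13}$$

Near zero, $\operatorname{Im}\log f=\arctan(\operatorname{Im}f/\operatorname{Re}f)$. Moreover $f(0)=1$, and the first $m$ derivatives of $f$ at zero are uniformly bounded. The first $m$ Taylor coefficients of $\operatorname{Im}\log f$ are thus $O(\sum|a_j|)$. They are the coefficients of
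$$\beta_1x+\beta_2x^2-\sum_{j=1}^mk_j(G_1)\sin(j\alpha)\frac{(-x)^j}{j!},$$
where $\beta_1=\beta_2=0$ if $m=1$. Because $|k_m(G_1)|\ge1/K$, the coefficient of $x^m$ controls $|\alpha|$. The coefficients of $x$ and $x^2$ then control $\beta_1$ and $\beta_2$. Hence
$$\sum_j|a_j|\gtrsim\Delta.\tag{14}$$

*Step 2: a contour integral.* Put
$$\rho(\zeta)=\exp\{(B_1-B)\zeta\sin\psi+\tfrac12(v_1-v)\zeta^2\cos2\psi\},\qquad F=f-\rho L.$$
On the positive axis, $\operatorname{Im}F=\operatorname{Im}f$. On the ray $\zeta=te^{-\mathrm i\psi}$, (3) gives
$$F(\zeta)=\rho(\zeta)\,e^{-\mathrm itB+vt^2/2}\{\varphi_1(t)-\varphi(t)\}.$$
In the sector between this ray and the positive axis, both $\zeta$ and $\zeta e^{-\mathrm i\alpha}$ have positive real part, so $F$ is analytic there. For a uniform constant $c_1$, we have $|F|\lesssim e^{c_1t^2}$ in the sector and $|F|\lesssim e^{c_1t^2}|\varphi_1-\varphi|$ on the ray.

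Let $r=r_0/h$, where $r_0\le1$ will be a small constant. Put $\|P\|_r=\sum|a_j|r^j$, and define
$$w(\zeta)=\frac{P(\zeta)}{\|P\|_r}\,(1+\zeta/r)^{-2m-3}\exp\{-24(c_1+1)\Phi(\zeta)\}.$$
This function is real on the positive axis. By Lemma A.1(iii), $|w|\lesssim(1+t/r)^{-m-3}e^{-(c_1+1)t^2}$ in the sector for $t\le T$. Cauchy's theorem on the sector truncated at radius $T$ gives
$$\Big|\int_0^Tw\operatorname{Im}f\,dx\Big|\lesssim\int_0^\infty\frac{|\varphi_1-\varphi|}{(1+t/r)^{m+1}}\,dt+Te^{-T^2}.\tag{15}$$

On $[0,T]$ we have $wP\ge0$, and on $[0,r]$ we have $\Phi\le3/2$. Equivalence of norms on polynomials of degree $m$, together with (14), gives
$$\int_0^TwP\,dx\gtrsim\|P\|_r^{-1}\int_0^rP^2dx\gtrsim r\|P\|_r\gtrsim r^{m+1}\Delta.$$
By (13), replacing $P$ by $\operatorname{Im}f$ changes this integral by $O(r^{m+2}\Delta)$. None of these constants depends on $r_0$. Fix $r_0$ small enough to absorb the change, and divide (15) by $r^{m+1}$. We obtain
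$$\Delta\lesssim d_h(\varphi,\varphi_1)+Th^{m+1}/N.$$
The last term is $O(N^{-1/2})$. □

*Proof of Theorem 3.* Let $\varphi$ be the true characteristic function and $h=h_N(\psi)$. Apply Lemma A.2 to the truth and the estimate, letting the one with the smaller value of $h_N$ play the role of $(\theta,G)$. The distance $d_h$ increases with $h$. The triangle inequality and (7) therefore give
$$|\hat\psi-\psi|+|\hat B-B|\lesssim d_h(\hat\varphi,\varphi)+N^{-1/2}.$$
Conditionally on $N_0\ge1$,
$$\mathbb E|\hat\varphi(t)-\varphi(t)|^2=\frac{1-|\varphi(t)|^2}{N_0}\le\frac{2t(\mathbb E|B_i|+k_1)}{N_0}.$$
By Minkowski's inequality,
$$\{\mathbb E\,d_h(\hat\varphi,\varphi)^2\}^{1/2}\lesssim N_0^{-1/2}\int_0^\infty\frac{t^{1/2}\,dt}{(t+1/h)^{m+1}}\lesssim N_0^{-1/2}h^{m-1/2}.$$
Averaging over the binomial variable $N_0$ proves the bounds for $\delta$ and $B$. The treated means in (2) have mean squared error $O(1/N)$, and $|\hat A\hat B-AB|\le K|\hat A-A|+K|\hat B-B|$. The bounds for $AB$ and $C$ follow. □

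### A.4 Proof of Theorem 4

The upper bound follows from Theorem 3. For the lower bound we use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two laws of the data are at total variation distance at most $1/2$, and their targets differ by $\epsilon$, then the minimax squared error is at least a constant times $\epsilon^2$.

Write $\psi=\bar\psi$ and $h=h_N(\psi)$, and set $\epsilon=c_0h^{m-1/2}N^{-1/2}$ for a small constant $c_0$. Assume first that $\psi\ge\pi/4$, so that $p=\pi/(2\psi)$.

*Step 1: a direction for $\theta$.* Choose a law $G_*$ with a smooth density compactly supported in $(0,\infty)$, such that $k_m\ne0$ and $k_j=0$ for $3\le j<m$.

Such a law exists. The vectors of the first $m$ moments of smooth compactly supported densities on $\mathbb R$ form a dense convex subset of all moment vectors. They therefore include every interior point, and the normal moment vector is interior. Perturb its $m$th coordinate, and translate the resulting law to the right.

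Take $K\ge2$ so large that $G_*$ satisfies both inequalities defining $\mathcal G_m$ strictly. Let $\theta_0=(\psi,B,v)$ and $\theta_1=\theta_0+\epsilon(-1,\dot B,\dot v)$, chosen as follows.

- If $m\ge3$, take $(B,v)=(0,1)$, $\dot B=k_1/\cos\psi$ and $\dot v=2k_2/\sin2\psi$.
- If $m=1$, use the known $(B,v)$ and take $\dot B=\dot v=0$.

With $\zeta=te^{-\mathrm i\psi}$, the derivative of $\varphi_{\theta_1,G_*}(t)$ at $\epsilon=0$ is $e^{\mathrm itB-vt^2/2}\{D_1(\zeta)+\mathrm iD_2(\zeta)\}$, where
$$D_1=-\big(\dot B\zeta\sin\psi+\tfrac12\dot v\zeta^2\cos2\psi\big)L_*,\qquad D_2=\big(\dot B\zeta\cos\psi-\tfrac12\dot v\zeta^2\sin2\psi\big)L_*+\zeta L_*'.$$
Both are Laplace transforms of real, smooth, compactly supported functions, and both vanish at zero. Since $\zeta L_*'/L_*=\sum_{j\ge1}k_j(-\zeta)^j/(j-1)!$ near zero, our choices give
$$|D_2(\zeta)|+|\zeta D_2'(\zeta)|\lesssim|\zeta|^m,\qquad\operatorname{Re}\zeta\ge0.\tag{16}$$
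A change of $G$ can cancel $D_1$ exactly. To cancel most of $\mathrm iD_2$, we need a function that is real on the positive axis and close to $\mathrm i$ on the ray.

*Step 2: approximating $\mathrm i$.* Put $l=2m+2$ and $S(z)=c\int_0^zy^{-l}\sin^{2l}y\,dy$, with $c$ chosen so that $S(+\infty)=1$. This function is entire, odd and real on the real line. It satisfies
$$|S(z)|\lesssim\min(1,|z|)^{l+1}e^{2l|z|},\qquad|S'(z)|\lesssim(1+|z|)^{-l}e^{2l|\operatorname{Im}z|}.$$
Integrating $S'$ horizontally to $+\infty$ gives $|1-S(z)|\lesssim(1+|z|)^{1-l}e^{2l|\operatorname{Im}z|}$ for $\operatorname{Re}z\ge0$.

Fix $b>0$ with $2lbc_p\le v/4$ and $8lb\le1/16$, and define
$$J(\zeta)=\mathrm i\,S\{\mathrm ib\,\Phi(\zeta)\}.$$
Then $J$ is real on the positive axis. On the ray $\zeta=te^{-\mathrm i\psi}$, Lemma A.1(iv) places $\mathrm ib\Phi$ in the first quadrant, with imaginary part at most $bc_pt^2$. Using also parts (i) and (ii),
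$$|\mathrm i-J(\zeta)|+|\zeta J'(\zeta)|\lesssim e^{vt^2/4}\{1+h\min(t,1)\}^{1-l}.\tag{17}$$
On $|\arg\zeta|\le2\pi/3$, parts (i) and (ii) give
$$|J(\zeta)|\lesssim T^{l+1}e^{8lbT^2}\min(1,|\zeta|)^{l+1}\lesssim N^{1/8}\min(1,|\zeta|)^{l+1}.\tag{18}$$

*Step 3: two laws of $\kappa$.* Apply Cauchy's estimates and (18) on the discs $|\zeta-\mathrm iy|\le|y|/2$. They show that $y\mapsto J(\mathrm iy)$ has $l$ continuous derivatives on $\mathbb R$, each $O(N^{1/8})$.

The function $-D_1-D_2J$ lies in the Hardy space of the right half-plane and is real on the positive axis. By the Paley–Wiener theorem, it is the Laplace transform of a real function $q\in L^2(0,\infty)$. On the imaginary axis, $D_1$ and $D_2$ are Schwartz functions. Cauchy–Schwarz and Plancherel's theorem therefore give
$$\int(1+\kappa)^{m+1}|q|\,d\kappa\lesssim\|(1+\kappa)^{m+2}q\|_{L^2}\lesssim N^{1/8}.\tag{19}$$
The transform of $q$ vanishes at zero, so its positive and negative parts $q_\pm$ have the same mass $\mu$. Define
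$$G_0=(1-\epsilon\mu)G_*+\epsilon q_-\,d\kappa,\qquad G_1=(1-\epsilon\mu)G_*+\epsilon q_+\,d\kappa.$$
Since $\epsilon N^{1/8}\to0$, these are probability laws in $\mathcal G_m$ for large $N$, and $G_0\ge G_*/2$.

*Step 4: the two laws of $W$ are close.* Write $\varphi_j=\varphi_{\theta_j,G_j}$ and $\|f\|^2=\int_0^\infty(|f|^2+|f'|^2)dt$. Extend (3) linearly to signed measures. Then
$$\varphi_1-\varphi_0=(\varphi_{\theta_1,G_*}-\varphi_{\theta_0,G_*})+\varphi_{\theta_0,G_1-G_0}+(\varphi_{\theta_1,G_1-G_*}-\varphi_{\theta_0,G_1-G_*}).$$
Because $v>0$, differentiation in $\theta$ bounds the norm of the last bracket by a constant times $\epsilon\int(1+\kappa)^2d|G_1-G_*|$. By (19), this is $O(\epsilon^2N^{1/8})$. Up to an error of norm $O(\epsilon^2)$, the first two terms sum to $\epsilon\mathcal E$, where
$$\mathcal E(t)=e^{\mathrm itB-vt^2/2}D_2(\zeta)\{\mathrm i-J(\zeta)\}.$$
By (16) and (17),
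$$\|\mathcal E\|^2\lesssim\int_0^1t^{2m-2}(1+ht)^{2-2l}dt+h^{2-2l}\lesssim h^{1-2m}.$$
Hence $\|\varphi_1-\varphi_0\|\lesssim c_0N^{-1/2}$ for large $N$.

Let $f_j$ be the density of $W$ under $(\theta_j,G_j)$. It is a mixture of Cauchy densities, and $G_0\ge G_*/2$ implies $f_0(w)\gtrsim(1+w^2)^{-1}$. By Plancherel's theorem,
$$\int\frac{(f_1-f_0)^2}{f_0}\,dw\lesssim\int(1+w^2)(f_1-f_0)^2dw=\frac1\pi\|\varphi_1-\varphi_0\|^2\lesssim\frac{c_0^2}N.$$
For small $c_0$, the laws of $N$ independent ratios are therefore at total variation distance at most $1/4$.

*Step 5: the full data.* In both models let $\log\sigma_1$ be uniform on $[-2s,-s]$, independently of $\kappa$, and put $\sigma_2=\kappa\sigma_1$. If $m\ge3$, set $A_i\equiv1$. Take $C_i\sim\mathcal N(0,1)$ in model 0 and $C_i\sim\mathcal N(-\epsilon\dot B,1-\epsilon\dot v)$ in model 1. If $m=1$, keep the known coefficient laws. In either case $(A_i,C_i+A_iB_i)$ has the same law in both models. For large $N$ and $s$, both models belong to $\mathcal P_m$.

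A control observation is equivalent to $(\operatorname{sign}e_1,\ \log\sigma_1+\log|e_1|,\ W)$. Deleting $\log|e_1|$ changes its law by at most $\mathbb E|\log|e_1||/s$ in total variation. After deletion the three coordinates are independent, and the first two have the same law in both models.

A treated observation is
$$\big(A_i+\sigma_1e_1,\ \ C_i+A_iB_i+\sigma_1(B_ie_1+\kappa e_2)\big).$$
Condition on everything except the nondegenerate normal variable $C_i$. This shows that deleting the last summand changes the law by $O(e^{-s})$ in total variation. What remains has the same law in both models.

For each $N$, we can therefore choose $s$ so large that the two laws of the full data are at distance at most $1/2$. Their values of $\delta$ differ by order $\epsilon$. For $m\ge3$, so do their values of $B$, $AB$ and $C$. This proves the lower bound when $\psi\ge\pi/4$.

If $\psi<\pi/4$, then $h\asymp1$. Take $G_0=G_1=G_*$ and $\dot v=0$, with $\dot B=1$ for $m\ge3$ and $\dot B=0$ for $m=1$. Then $\|\varphi_1-\varphi_0\|\lesssim\epsilon$ directly. The rest of Step 4 and all of Step 5 apply unchanged. □

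### A.5 Proof of Theorem 5

In a neighborhood of $\theta$, the functions $g_j$ and their first two parameter derivatives are bounded uniformly in $W$. For $\theta'$ in this neighborhood, rotating the contour gives
$$\mathbb E_\theta g_j(W;\theta')=\operatorname{Im}\int_0^\infty e^{\mathrm i(B-B')e^{\mathrm i\psi'}x+(v'-v)e^{2\mathrm i\psi'}x^2/2}\,L\big(xe^{\mathrm i(\psi'-\psi)}\big)\,x^je^{-ax^2}dx.$$
Row $j$ of $\boldsymbol\Gamma$ is therefore
$$\int_0^\infty\big(xL'(x),\ -xL(x)\cos\psi,\ \tfrac12x^2L(x)\sin2\psi\big)\,x^je^{-ax^2}dx.$$

Suppose that the rank is less than three for every $j_0$. Then a nontrivial combination of these three functions, multiplied by $e^{-ax^2}$, has all moments zero. Its Fourier transform is entire, so the combination vanishes identically. Since $\sin2\psi\ne0$, this makes $L'/L$ an affine function, contradicting $k_m\ne0$.

Lemma A.2 and the proof of Theorem 3 give $\hat\theta-\theta=O_p(N^{-1/2})$. This includes the coordinate $v$, because $\sin2\psi\ne0$. Taylor expansion now yields $\tilde\theta-\theta=-\boldsymbol\Gamma^+\bar{\mathbf g}(\theta)+o_p(N^{-1/2})$, and the central limit theorem completes the proof. □
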